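# The cost of beating 1 − 1/e in fair caching networks

Claude

*Autonomous unpublished manuscript*

**Keywords:** Caching network, Fairness, Reshuffling, Hardness of approximation, M/D/∞ queue

## Abstract

Liu, Li, Ma, Ioannidis and Yeh maximize the α-fair utility of caching gain rates in a network with given routes. For $0<\alpha<1$, they attain a fraction $1-1/e$ of the best fixed placement. By reshuffling the caches indefinitely, they attain $(1-1/e)^{1-\alpha}$ in the long run.

We determine how much reshuffling this improvement needs. Suppose that the gain of each request is averaged over a sliding window, and that each unit of storage may be reloaded $\tau$ times per window on average. Unless $\mathrm{NP}\subseteq\mathrm{BPP}$, the optimal polynomial-time guarantee relative to the best fixed placement is $\mathbb E[W_\tau^{1-\alpha}]$. Here $W_\tau$ is the fraction of time that an M/D/∞ queue of unit load is busy during $\tau$ service times.

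We also determine the approximation threshold of deterministic request-fair placement when contents consist of $T$ chunks. For $0<\alpha<1$ and every $T\ge2$, it exceeds the previous guarantee $1-1/e$. As $T$ grows, it tends to $\min\{(1-1/e)^{1-\alpha},\mathbb E[\mathrm{Poi}(1)^{1-\alpha}]\}$. Fine chunking therefore recovers the long-run factor only for $\alpha\le\alpha^*\approx0.47$.

## 1. Introduction

Caches inside a network shorten the routes over which content travels, and requests compete for this benefit. Liu et al. [1] divide it by maximizing the sum of α-fair utilities of the requests' caching gain rates. For $0<\alpha<1$, they give two guarantees relative to the best fixed placement. A deterministic strategy attains $1-1/e$. A randomized strategy, which draws a new placement in every time slot, attains $(1-1/e)^{1-\alpha}$.

The second guarantee applies the utility to long-run average gains, and long slots are proposed in [1] to make the reshuffling traffic negligible. However, a request cannot wait indefinitely for its share. Over a finite window, its utility is
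$$U\big(\lambda\cdot\text{average caching gain in the window}\big),$$
where $\lambda$ is its rate. Long slots leave nothing to average. We therefore ask which guarantee a given amount of reshuffling can buy. We also ask whether splitting contents into chunks, an extension considered in [1], can replace reshuffling.

We answer both questions for request fairness with $0<\alpha<1$, arbitrary topologies and arbitrary given routes. Our contributions are the following, with all ratios understood up to an arbitrarily small constant.

- We prove a lower bound for stationary strategies that reload each unit of storage at most $\tau$ times per window on average. Unless $\mathrm{NP}\subseteq\mathrm{BPP}$, no polynomial-time algorithm guarantees more than $\rho_\alpha(\tau)=\mathbb E[W_\tau^{1-\alpha}]$ times the utility of the best fixed placement (Theorem 1).
- We attain this ratio for every $\tau>0$, under exact cache capacities and without synchronization (Theorem 2). The two factors of [1] are the endpoints of the curve $\rho_\alpha$.
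- For contents of $T$ chunks, we give an algorithm and a matching NP-hardness result for deterministic placement (Theorem 3). The ratio improves on $1-1/e$ whenever $T\ge2$.

These results show that a little reshuffling is valuable. At $\alpha=1/2$, one reload per window raises the guarantee from $0.632$ to $0.717$, while the limit is $0.795$. Reloads should also be staggered, since reshuffling all nodes together at the same frequency is strictly worse. Finally, more fairness does not always make placement easier: with many chunks, the threshold peaks at $\alpha\approx0.47$ and then returns to $1-1/e$.

Section 2 reviews related work, and Section 3 gives the model. Section 4 develops two tools. Sections 5 and 6 treat reshuffling and chunking, Section 7 gives extensions, and Section 8 concludes.

## 2. Related work

**Caching Gain Optimization.** Shanmugam et al. [2] and Ioannidis and Yeh [3] maximize the total caching gain using the relaxation of Ageev and Sviridenko [4]. Liu et al. [1] introduce α-fair utilities and obtain $1-1/e$ for deterministic placement, with or without chunks. We know of no better earlier guarantee for their chunked objective, and of no earlier analysis of their randomized objective under a reshuffling budget.

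**Fairness over Time.** Altman et al. [5] define α-fairness at several time scales. Shahsavari et al. [6] study scheduling under fairness constraints on finite windows. Si Salem et al. [7] distinguish slot fairness from horizon fairness, and give online policies with regret guarantees and an application to caching. We instead study the computational trade-off between the window length and the update traffic.

**Coverage and Approximation.** Feige [8] proved that $1-1/e$ is optimal for maximum coverage. Versions for all budgets [9] and for welfare maximization [10,11] are known. Our Lemma 2 adapts these constructions to caching, and we do not claim it as new.

The work closest to Section 6 is that of Barman, Fawzi and Fermé [12]. They determine the threshold when an element's value is a sublinear concave function of the number of times it is covered. For the function $n^{1-\alpha}$, their threshold is $\mathbb E[\mathrm{Poi}(1)^{1-\alpha}]$, which is one branch of our limit. Our objective is not of their form, because it counts distinct chunks and weights them by distance. Our chunk algorithm uses the concavity of Poisson rounding for coverage functions, due to Dughmi, Roughgarden and Yan [13].

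**Infinite-Server Queues.** Huffer [14] compares path functionals of M/G/∞ queues according to the variability of service times, with constant service times as the extreme case. This anticipates the role of equal holding times below. Our lower bound covers arbitrary dependent schedules, and our algorithm must respect a hard capacity.

## 3. Model

### 3.1. Caching network

We use the model of [1]. A network has nodes $V$, edge costs $w_{uv}\ge0$ and a catalog $\mathcal C$ of equal-sized items. Node $v$ can cache $c_v$ items, where $1\le c_v\le|\mathcal C|$. The set $\mathcal D_1$ of *placements* consists of the binary matrices $X=[x_{vi}]$ with $\sum_i x_{vi}\le c_v$ for all $v$. Its convex hull is $\mathcal D_2$.

A request $r=(i,p)\in\mathcal R$ has rate $\lambda_r$ and follows a given simple path $p$ to a server of item $i$. Put $d_{r,k}=\sum_{l=k}^{|p|-1}w_{p_{l+1}p_l}$. This is the cost saved by a hit at $p_k$, so the caching gain is
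$$F_r(X)=\max_k\ d_{r,k}\,x_{p_ki}.$$

Until Section 7, we fix a rational $\alpha\in(0,1)$ and write
$$\beta=1-\alpha,\qquad U(z)=z^\beta/\beta,\qquad G(X)=\sum_{r}U(\lambda_rF_r(X)).$$
We denote a maximizer of $G$ over $\mathcal D_1$ by $X^*$.

### 3.2. Schedules and window utility

A *schedule* is a stationary random process $\mathbf X=(X(t))_{t\in\mathbb R}$ with values in $\mathcal D_1$. Its paths are right-continuous and have finitely many jumps in bounded intervals. Any dependence across nodes and times is allowed. A periodic sequence of placements becomes a schedule after a uniform time shift.

An *insertion* at $v$ is a jump of some $x_{vi}$ from 0 to 1. The schedule has *turnover at most $\tau$* if every node $v$ makes at most $\tau c_v$ insertions per unit time in expectation. Its *window utility* is
$$\bar G(\mathbf X)=\sum_r\mathbb E\,U\Big(\lambda_r\int_0^1F_r(X(t))\,dt\Big).$$
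A constant schedule has $\bar G=G$. Averaging over a window of length $h$ is equivalent to replacing $\tau$ by $h\tau$. For an ergodic schedule, the limit $h\to\infty$ is the randomized objective of [1].

### 3.3. A simple example

The marginals computed by the L-method of [1] can be arbitrarily bad at any finite turnover. Take one cache of capacity 1, joined to the server by an edge of cost 1. Item 0 has rate 1, and $n$ other items have rate $\delta<1$. Then $\beta G(X^*)=1$.

The L-method maximizes $\sum_iU(\lambda_iy_i)$, so it stores item $i$ with probability $y_i\propto\lambda_i^{\beta/\alpha}$. At most $1+\tau$ items appear in a window in expectation. Hence every schedule with these marginals and turnover at most $\tau$ satisfies
$$\beta\bar G\le y_0^\beta+(1+\tau)\delta^\beta .$$
The right side tends to zero as $n\to\infty$ and then $\delta\to0$.

## 4. Probe sets and a hard network

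### 4.1. Probe sets

We express utilities as hitting probabilities. Let $Q$ have the Sibuya distribution [15]:
$$\mathbb P(Q=n)=\frac\beta n\prod_{j=1}^{n-1}\Big(1-\frac\beta j\Big)\quad(n\ge1),\qquad \mathbb E z^Q=1-(1-z)^\beta .$$
In particular, $\mathbb P(Q=1)=\beta$ and $\mathbb P(Q=n)\le\beta/n$. A *probe set* of a probability space is the set of values of $Q$ independent samples from it. Intervals, rectangles and finite sets carry the uniform measure unless we specify another. The following thinning property is standard.

**Lemma 1.** *A probe set meets a set $S$ of measure $\theta$ with probability $\theta^\beta$. Given that it does, its intersection with $S$ is a probe set of $S$.*

**Proof.** The number of samples in $S$ has generating function $1-(\theta(1-z))^\beta=1-\theta^\beta+\theta^\beta\,\mathbb Ez^Q$. Given their number, these samples are independent draws from $S$. ∎

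### 4.2. A hard network

Call an instance *binary* if all rates and capacities equal 1 and there is a set $V_0\subseteq V$ with the following property: $F_r(X)=1$ when a node of $V_0$ on the path of $r$ stores its item, and $F_r(X)=0$ otherwise. For any binary matrix $X$, feasible or not, define its *load*
$$\ell(X)=\frac1{|V_0|}\sum_{v\in V_0}\sum_i x_{vi}.$$

**Lemma 2.** *For every $\eta>0$, it is NP-hard to distinguish the following binary instances.*

- *Yes: some $X\in\mathcal D_1$ has $F_r(X)=1$ for all $r$.*
- *No: every binary matrix $X$ satisfies $\frac1{|\mathcal R|}\sum_rF_r(X)\le1-e^{-\ell(X)}+\eta$.*

**Proof.** See Appendix A. ∎

## 5. Stationary strategies with limited reshuffling

### 5.1. The busy-time ratio

Consider a stationary M/D/∞ queue with arrival rate $\tau$ and service time $1/\tau$. Let $W_\tau$ be the fraction of $[0,1]$ during which it is nonempty, and define
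$$\rho_\alpha(\tau)=\mathbb E[W_\tau^\beta],\qquad\rho_\alpha(0)=1-1/e.$$
For a nonempty set $A=\{t_1<\dots<t_n\}$, put
$$n_\tau(A)=1+\sum_{j=1}^{n-1}\min\{1,\tau(t_{j+1}-t_j)\}.$$
For $\tau>0$, this is $\tau$ times the length of $\bigcup_{t\in A}(t-1/\tau,t]$. The queue is therefore empty at all times in $A$ with probability $e^{-n_\tau(A)}$. By Lemma 1, for a probe set $A$ of $[0,1]$,
$$\rho_\alpha(\tau)=1-\mathbb E\,e^{-n_\tau(A)}.\tag{1}$$

**Lemma 3.** *The function $\rho_\alpha$ is continuous, concave and strictly increasing on $[0,\infty)$. As $\tau\to\infty$,*
$$\rho_\alpha(\tau)=\Big(1-\frac1e\Big)^{1-\alpha}\Big(1-\frac{\alpha(1-\alpha)(e-2)}{(e-1)^2\,\tau}+O(\tau^{-3/2})\Big).$$

**Proof.** See Appendix B. ∎

### 5.2. Lower bound

**Theorem 1.** *Fix $\alpha\in(0,1)$, $\tau\ge0$ and $\eta>0$. It is NP-hard to distinguish binary instances with $G(X^*)=|\mathcal R|/\beta$ from those in which every schedule of turnover at most $\tau$ has*
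$$\bar G(\mathbf X)\le(\rho_\alpha(\tau)+\eta)\,|\mathcal R|/\beta .$$
*For $\tau>0$, if all nodes may change their contents only at common epochs spaced $1/\tau$ apart, the statement holds with a constant strictly smaller than $\rho_\alpha(\tau)$.*

**Proof.** See Appendix C. ∎

Suppose that a polynomial-time algorithm could sample one window of a schedule with turnover at most $\tau$ and $\bar G\ge(\rho_\alpha(\tau)+2\eta)G(X^*)$. On binary instances, the utility of a sampled window lies in $[0,|\mathcal R|/\beta]$. Averaging samples would distinguish the two cases and give $\mathrm{NP}\subseteq\mathrm{BPP}$.

### 5.3. Staggered reloading

We choose marginals by applying the relaxation of [4] after the utility has been evaluated. Put $u_{r,k}=U(\lambda_rd_{r,k})$ and
$$J(Y)=\sum_{r=(i,p)}\ \sum_{k=1}^{|p|-1}(u_{r,k}-u_{r,k+1})\min\Big\{1,\sum_{k'\le k}y_{p_{k'}i}\Big\}.$$
The coefficients are nonnegative, and $J=G$ on $\mathcal D_1$. Linear programming with rounded coefficients thus finds $Y\in\mathcal D_2$ with $J(Y)\ge(1-\eta)G(X^*)$ in polynomial time.

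**Algorithm 1: Staggered reloading.** The input is $Y\in\mathcal D_2$ and $\tau>0$.

1. Divide the cache of each node $v$ into $c_v$ *lines*, each holding at most one item.
2. Give each line an independent uniform phase $\phi\in[0,1)$.
3. At each time $(\phi+n)/\tau$, $n\in\mathbb Z$, the line replaces its content by an independent draw. It takes item $i$ with probability $y_{vi}/c_v$, and is empty with the remaining probability.

A node stores the items held by its lines. This schedule is stationary, is feasible at all times, and has turnover at most $\tau$.

**Theorem 2.** *For every instance, $\alpha\in(0,1)$, $\tau>0$ and $Y\in\mathcal D_2$, Algorithm 1 satisfies $\bar G(\mathbf X)\ge\rho_\alpha(\tau)J(Y)$. Hence, for every $\eta>0$, a schedule with turnover at most $\tau$ and*
$$\bar G(\mathbf X)\ge(\rho_\alpha(\tau)-\eta)\,G(X^*)$$
*can be constructed in polynomial time.*

**Proof.** See Appendix D. ∎

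The matrix $Y$ does not depend on $\tau$, so one schedule attains the optimal guarantee for all window lengths at once. By Lemma 3, coming within $\delta$ of $(1-1/e)^{1-\alpha}$ takes $\Theta(1/\delta)$ reloads per window for fixed $\alpha$.

The difficulty in the proof is that a line keeps its phase, so successive loads of an item are not placed independently. Let $N_\phi(A)$ be the number of periods of a line with phase $\phi$ that meet $A$. For $0<y\le1$, set
$$m(y,A)=\big(\mathbb E_\phi(1-y)^{N_\phi(A)}\big)^{1/y},\qquad m(y,\emptyset)=1.$$

**Lemma 4.** *For a probe set $A$ of $[0,1]$ and all $\tau>0$ and $y\in(0,1]$,*
$$\mathbb E\,m(y,A)\le\mathbb E\,e^{-n_\tau(A)}.$$

**Proof.** See Appendix E. ∎

The averaging over $A$ is essential. Let $A$ consist of $n$ pairs of points, each half a period wide, with one pair starting every two periods. Then $N_\phi(A)$ equals $n$ or $2n$ with equal probability, and $m(1/2,A)>e^{-n_\tau(A)}$ for large $n$.

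## 6. Deterministic strategies for chunked contents

As in [1, Section 6], let each content $j$ consist of a set $\mathcal C_j$ of equal-sized chunks. Chunks are the items of the model, and capacities count chunks. A request $(j,p)$ asks for all chunks of $j$, and the objective is
$$G(X)=\sum_{(j,p)}U\Big(\lambda_{(j,p)}\sum_{i\in\mathcal C_j}F_{(i,p)}(X)\Big).\tag{2}$$
In this section, $X^*$ maximizes (2) over all placements of chunks. Define
$$b_T(x)=\frac{\mathbb E\big[\mathrm{Bin}(T,1-e^{-x/T})^\beta\big]}{x^\beta},\qquad\sigma_\alpha(T)=\min\{b_T(1),b_T(T)\}.$$

**Lemma 5.** *For $1\le x\le T$, we have $b_T(x)\ge\sigma_\alpha(T)$. The sequence $\sigma_\alpha(T)$ increases strictly from $\sigma_\alpha(1)=1-1/e$ to the limit*
$$\sigma_\alpha(\infty)=\min\big\{\mathbb E[\mathrm{Poi}(1)^{1-\alpha}],\ (1-1/e)^{1-\alpha}\big\}.$$

**Proof.** See Appendix F. ∎

**Theorem 3.** *Fix $\alpha\in(0,1)$, $T\ge1$ and $\eta>0$.*

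1. *If every content has at least $T$ chunks, a randomized polynomial-time algorithm finds a fixed placement $X$ with $\mathbb E\,G(X)\ge(\sigma_\alpha(T)-\eta)G(X^*)$.*
2. *It is NP-hard to approximate (2) within $\sigma_\alpha(T)+\eta$, even when every content has exactly $T$ chunks and every cache holds $T$ chunks.*

**Proof.** See Appendix G. ∎

For example, $\sigma_{1/2}(2)\approx0.696$ and $\sigma_{1/2}(\infty)\approx0.773$.

The two branches reflect different obstacles. The term $b_T(T)$ comes from requests that the optimum serves in full. The term $b_T(1)$ comes from requests that receive a single chunk, for which there is little to average.

As $\alpha$ goes from 0 to 1, $\mathbb E[\mathrm{Poi}(1)^{1-\alpha}]$ decreases from 1 to $1-1/e$, while $(1-1/e)^{1-\alpha}$ increases from $1-1/e$ to 1. They cross once, numerically at $\alpha^*\approx0.47$ with value $0.784$. For $\alpha>\alpha^*$, no number of chunks recovers the factor $(1-1/e)^{1-\alpha}$ in deterministic polynomial time, unless $\mathrm P=\mathrm{NP}$.

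## 7. Extensions

**Content and User Fairness.** Liu et al. also apply $U$ to the total gain rate of a content or of a user. Appendix G proves Theorem 3(1) for any grouping of the requests, so the improved ratio holds for both notions. We do not claim that it is optimal for them.

**Other Values of α.** For $\alpha=0$, and for $\alpha\ge1$ with the offset $\epsilon>0$ of [1], the guarantee of [1] is $1-1/e$ for the shifted utility $u(z)=U(z)-U(0)$. Neither reshuffling nor chunking improves this ratio.

To see this, take the instances of Lemma 2 and scale the rates so that a fully served request has gain rate $z$. In a No instance, every schedule has mean gain rate at most $(1-1/e+\eta)z$. The same holds with $T$ chunks per content and per cache, by applying Lemma 2 to each chunk index and using concavity. Jensen's inequality then bounds the ratio by $u((1-1/e+\eta)z)/u(z)$. Since $0<u'(0)<\infty$, this tends to $1-1/e+\eta$ as $z\to0$.

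## 8. Conclusion

For request fairness with $0<\alpha<1$, we have determined how far reshuffling and chunking can each raise the factor $1-1/e$. The two guarantees of [1] are the ends of an optimal trade-off curve, and staggered periodic reloading attains the whole curve.

Two questions remain. Theorem 2 uses the best fixed placement as its benchmark. Against the best schedule of the same turnover, Theorem 1 still bounds the ratio, but we do not know the exact threshold. The thresholds for content and user fairness are also not determined here.

## Appendix A. Proof of Lemma 2

We combine Feige's partition gadget [8] with the cyclic shift used in welfare reductions (see [11]). We use the following form of Label Cover [8,16].

*For every $\delta>0$, there are an integer $q$ and a finite set $\Sigma$ for which the following is NP-hard. The input is a biregular bipartite graph with sides $S_1,S_2$ and a map $\pi_{ab}:\mathbb Z_q\to\Sigma$ for each edge $ab$. A labeling $f$ maps $S_1$ to $\mathbb Z_q$ and $S_2$ to $\Sigma$, and it satisfies $ab$ if $\pi_{ab}(f(a))=f(b)$. Distinguish instances where some labeling satisfies all edges from those where none satisfies more than a fraction $\delta$.*

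Assume $\eta<1$ and put $x_0=\ln(1/\eta)$. Choose $k\ge2$ so that $(1-1/k)^{kx}\ge e^{-x}-\eta/3$ on $[0,x_0]$. Set $M=3kx_0/\eta$ and $\delta=\eta/(3k^2M^2)$.

**Construction.** Let $V_0=[k]\times S_1\times\mathbb Z_q$ and $\mathcal C=\mathbb Z_q$. Create one request for each tuple $(i,b,a_1,\dots,a_k,\omega)$, where $i\in\mathcal C$, $b\in S_2$, each $a_h$ is a neighbor of $b$, and $\omega:\Sigma\to[k]$.

This request asks for item $i$. Its path visits, in any order, the nodes $(h,a_h,s)$ with
$$\omega(\pi_{a_hb}(s+i))=h.$$
It then visits a relay node private to the request, and finally a common server. Edges between $V_0$ and the relays cost 1, and all other edges cost 0. The instance is binary and has polynomial size.

**Yes case.** Given a satisfying labeling $f$, let node $(h,a,s)$ store item $f(a)-s$. A request is then served at $(h,a_h,f(a_h)-i)$, where $h=\omega(f(b))$.

**No case.** Fix a binary matrix $X$. We may assume $\ell=\ell(X)\le x_0$, since otherwise the claimed bound exceeds 1. Define the lists
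$$\Lambda(i,h,a)=\{s+i:\ x_{(h,a,s),i}=1\}.$$
Choose a request uniformly, and let $D=\sum_h|\Lambda(i,h,a_h)|$. By biregularity, each $a_h$ is uniform on $S_1$. Thus $\mathbb ED=k\ell$ and $\mathbb P(D>M)\le\eta/3$.

Let $P_h=\pi_{a_hb}(\Lambda(i,h,a_h))$. Fix $i$ and $h\ne h'$, and form a random labeling as follows. Each $a\in S_1$ takes a uniform element of $\Lambda(i,h,a)$. Each $b\in S_2$ picks a uniform neighbor $a'$ and takes the image under $\pi_{a'b}$ of a uniform element of $\Lambda(i,h',a')$. Empty lists give arbitrary labels.

The expected fraction of satisfied edges is at least $M^{-2}\,\mathbb P(P_h\cap P_{h'}\neq\emptyset,\ D\le M\mid i)$, and it is at most $\delta$. By a union bound, the sets $P_h$ are pairwise disjoint except with probability $\eta/3+k^2M^2\delta=2\eta/3$.

The request is served exactly when $\omega$ maps some element of some $P_h$ to $h$. If the $P_h$ are disjoint, these are at most $D$ independent events, each of probability $1/k$. By Jensen's inequality, the served fraction is at most
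$$\tfrac{2\eta}3+1-\mathbb E(1-1/k)^D\le\tfrac{2\eta}3+1-(1-1/k)^{k\ell}\le1-e^{-\ell}+\eta.\qquad∎$$

## Appendix B. Proof of Lemma 3

The function $\tau\mapsto n_\tau(A)$ is continuous, concave and nondecreasing. It is strictly increasing on $[0,\tau_0]$ whenever $A$ has a gap shorter than $1/\tau_0$, which has positive probability. The first claim follows from (1).

We have $\mathbb EW_\tau=\mu:=1-1/e$. The busy indicators at lag $s/\tau$ have covariance $e^{-1-s}-e^{-2}$ for $0\le s\le1$, and zero for $s>1$. Hence
$$\operatorname{Var}W_\tau=\frac{2(e-2)}{e^2\tau}+O(\tau^{-2}).$$
The variable $\tau W_\tau$ is a sum of $\lceil\tau\rceil$ bounded 1-dependent variables. Therefore $\mathbb E(W_\tau-\mu)^4=O(\tau^{-2})$ and $\mathbb E|W_\tau-\mu|^3=O(\tau^{-3/2})$. On $[0,1]$, the function $w^\beta$ differs from its quadratic Taylor polynomial at $\mu$ by $O(|w-\mu|^3)$. Taking expectations gives the expansion. ∎

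For $0<\tau\le1$, we have $\tau W_\tau=\min\{\tau,(1-E_1)^++(\tau-E_2)^+\}$. Here $E_1,E_2$ are independent unit exponentials, the scaled distances from time 0 to the previous and next arrivals. Thus $\mathbb P(W_\tau\le w)=(1+\tau w)e^{-1-\tau(1-w)}$ for $0\le w<1$, which gives $\rho_{1/2}(1)\approx0.717$.

## Appendix C. Proof of Theorem 1

We use the instances of Lemma 2. The Yes case is immediate.

In the No case, let $A=\{t_1<\dots<t_n\}$ be a probe set of $[0,1]$, independent of the schedule. Let $X^A$ be the entrywise maximum of $X(t)$ over $t\in A$. Then $F_r(X^A)=1$ exactly when $A$ meets the set of times at which $r$ is served. Lemma 1 gives
$$\beta\bar G(\mathbf X)=\sum_r\mathbb E\,F_r(X^A).$$

An item that node $v$ stores in $X^A$ is either present at $t_1$, or absent at some $t_j$ and present at $t_{j+1}$. For each $j$, the number of items of the second kind is at most 1. It is also at most the number of insertions at $v$ in $(t_j,t_{j+1}]$, whose mean is at most $\tau(t_{j+1}-t_j)$. Consequently,
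$$\mathbb E[\ell(X^A)\mid A]\le n_\tau(A).$$
Lemma 2, Jensen's inequality and (1) now give
$$\frac{\beta\bar G(\mathbf X)}{|\mathcal R|}\le1-\mathbb E\,e^{-\ell(X^A)}+\eta\le1-\mathbb E\,e^{-n_\tau(A)}+\eta=\rho_\alpha(\tau)+\eta .$$

If all nodes use the same epochs $(\phi+n)/\tau$, with $\phi$ uniform, then $\ell(X^A)\le N_\phi(A)$. The constant becomes $1-\mathbb E\,e^{-N_\phi(A)}$. Since $\mathbb E_\phi N_\phi(A)=n_\tau(A)$, Jensen's inequality bounds this by $\rho_\alpha(\tau)$. The bound is strict, because $N_\phi(A)$ is not almost surely constant in $\phi$ when $A$ consists of two points closer than $1/\tau$. ∎

## Appendix D. Proof of Theorem 2

Fix a request $r=(i,p)$. Number the lines of $p_1,\dots,p_{|p|-1}$ in path order. For a line $l$ at $v=p_k$, put $y_l=y_{vi}/c_v$ and $d_l=d_{r,k}$. Truncate the total mass at 1 by setting
$$z_l=\min\Big\{1,\sum_{l'\le l}y_{l'}\Big\}-\min\Big\{1,\sum_{l'<l}y_{l'}\Big\}.$$
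Then $0\le z_l\le y_l$ and $\sum_lz_l\le1$. Summation by parts shows that $r$ contributes $\sum_lz_lU(\lambda_rd_l)$ to $J(Y)$. With $Z=\int_0^1F_r(X(t))\,dt$, it therefore suffices to prove
$$\mathbb EZ^\beta\ge\rho_\alpha(\tau)\sum_lz_ld_l^\beta.\tag{3}$$

We may assume $d_1>0$. Take an independent probe set of the rectangle $[0,1]\times(0,d_1]$. Let $A_l$ be the set of time coordinates of the probes of height at most $d_l$.

The region under the graph of $F_r(X(t))$ has relative area $Z/d_1$. It contains a probe exactly when some line $l$ holds item $i$ at a time in $A_l$. The lines are independent, so Lemma 1 yields
$$\mathbb E(Z/d_1)^\beta=1-\mathbb E\prod_l\mathbb E_\phi(1-y_l)^{N_\phi(A_l)}\ge1-\mathbb E\prod_{l:z_l>0}m(z_l,A_l)^{z_l}.$$
Apply the weighted arithmetic–geometric mean inequality, placing the remaining weight $1-\sum_lz_l$ on the value 1. This gives
$$\mathbb E(Z/d_1)^\beta\ge\sum_{l:z_l>0}z_l\,\mathbb E[1-m(z_l,A_l)].$$

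By Lemma 1, $A_l$ is a probe set of $[0,1]$ with probability $(d_l/d_1)^\beta$, and is empty otherwise. Lemma 4 and (1) thus give $\mathbb E[1-m(z_l,A_l)]\ge(d_l/d_1)^\beta\rho_\alpha(\tau)$. This proves (3). ∎

## Appendix E. Proof of Lemma 4

For $y=1$ the left side is zero, so let $y<1$. Write $m=m(y,A)$, $\bar n=n_\tau(A)$ and $\Delta=m-e^{-\bar n}$. We show that the negative values of $\Delta$ on single probes outweigh all its positive values.

**Step 1: a bound for each set.** Stretch time by the factor $\tau$, so that $A\subseteq[0,\tau]$ and periods have length 1. Then $N_\phi(A)$ counts the points of $\phi+\mathbb Z$ in $B=\bigcup_{t\in A}(t-1,t]$, and its mean is $\bar n$.

Let the components of $B$ have lengths $L_1,\dots,L_K\ge1$, and put $a=\sum_j\lfloor L_j\rfloor$. Then
$$K\le a,\qquad a\le N_\phi(A)\le a+K.$$

Put $\kappa=-\ln(1-y)$. The inequalities $x\coth x\ge1$ and $\sinh x\ge x$, at $x=\kappa/2$, give
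$$\kappa/y\ge1+\kappa/2,\qquad\kappa e^{-\kappa/2}\le y.\tag{4}$$
Let $\psi=-\kappa^{-1}\ln\mathbb E_\phi e^{-\kappa N_\phi(A)}$. Clearly $\psi\ge a$. Hoeffding's lemma, for a variable with range of length $K$, gives $\psi\ge\bar n-\kappa K^2/8$. By (4), $\ln m=-\kappa\psi/y\le-\psi-\kappa a/2$. Hence
$$\ln m+\bar n\le\frac{\kappa(K^2-4a)}8,\qquad m\le e^{-a-\kappa/2}.\tag{5}$$

We draw three conclusions.

- If $K\le4$, then $K^2\le4a$, so $\Delta\le0$.
- If $A$ is a single point, then $a=\bar n=1$, so $\Delta\le e^{-1}(\sqrt{1-y}-1)\le-y/(2e)$.
- If $K\ge5$, we use $\Delta\le m(\ln m+\bar n)$ together with (4), (5) and $K\le a$. This gives $\Delta\le y\,g(a)$, where $g(a)=a(a-4)e^{-a}/8$.

Since $\mathbb P(Q=1)=\beta$, we obtain
$$\mathbb E\Delta\le y\Big(\mathbb E\big[g(a)\mathbf 1_{K\ge5}\big]-\frac\beta{2e}\Big).\tag{6}$$

**Step 2: sets with many components.** The event $K\ge5$ requires $\tau>4$, so assume this. Cut $[0,\tau]$ into $M=\lceil2\tau\rceil$ equal cells, whose length lies in $(1/3,1/2]$. Let $D$ be the number of cells that meet $A$. We claim that $K\ge5$ implies
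$$5\le D\le M-1,\qquad D\le4a.\tag{7}$$

Probes in different components are more than 1 apart. They thus occupy different cells, and the gap between the probes of two consecutive components contains an empty cell. The probes in component $j$ span an interval of length $L_j-1<\lfloor L_j\rfloor$. So $A$ is covered by $a$ unit intervals, each of which meets at most four cells. This proves (7).

Let $D_n$ be the number of cells occupied by the first $n$ points of an infinite independent uniform sequence. For $d<M$, the sequence $D_n$ stays at $d$ for $M/(M-d)\le d+1$ steps in expectation. Hence, for $5\le d\le M-1$,
$$\mathbb P(D=d)=\sum_{n\ge d}\mathbb P(Q=n)\,\mathbb P(D_n=d)\le\frac\beta d(d+1)\le\frac{6\beta}5 .$$

The function $g$ decreases on the integers $a\ge5$. By (7),
$$\mathbb E\big[g(a)\mathbf 1_{K\ge5}\big]\le\frac{6\beta}5\sum_{d\ge5}g\big(\max\{5,\lceil d/4\rceil\}\big)=\frac{6\beta}5\Big(12g(5)+4\sum_{a\ge5}g(a)\Big).$$
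Here
$$g(5)=\frac5{8e^5}<0.0043,\qquad\sum_{a\ge5}g(a)=\frac{5e-3}{8e^3(e-1)^3}<0.013 .$$
The expectation is therefore below $0.125\,\beta<\beta/(2e)$, and (6) gives $\mathbb E\Delta\le0$. ∎

## Appendix F. Proof of Lemma 5

Let $s=x/T$, $q=1-e^{-s}$ and $B\sim\mathrm{Bin}(T,q)$. The binomial identity $q\frac d{dq}\mathbb Ef(B)=\mathbb E[B(f(B)-f(B-1))]$ gives
$$\frac{d\ln\mathbb EB^\beta}{d\ln s}=\frac s{e^s-1}\sum_{k=1}^T\pi_s(k)h(k).$$
Here $\pi_s$ is the probability distribution proportional to $\binom Tkk^\beta(e^s-1)^k$, and
$$h(k)=k\big(1-(1-1/k)^\beta\big)=\mathbb E\,k^{1-Q}.$$

The function $h$ is positive and decreasing, and $\pi_s$ increases with $s$ in the likelihood-ratio order. So both the sum and the factor $s/(e^s-1)$ are positive and nonincreasing in $s$. It follows that $\ln b_T$ is concave in $\ln x$, and its minimum on $[1,T]$ is at an endpoint.

The value $b_T(T)$ is the $\beta$-th moment of the mean of $T$ independent Bernoulli$(1-1/e)$ variables. The mean of $T+1$ such variables is the average of their leave-one-out means. Strict concavity therefore makes $b_T(T)$ strictly increasing. Its limit is $(1-1/e)^\beta$.

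The value $b_T(1)$ is the $\beta$-th moment of the number of occupied boxes when $\mathrm{Poi}(1)$ balls are thrown into $T$ boxes. A ball raises the occupancy from $d$ to $d+1$ with probability $1-d/T$. So the occupancy increases strictly with $T$ in the stochastic order, and converges to the number of balls. Finally, $b_1(1)=1-1/e$. ∎

## Appendix G. Proof of Theorem 3

**Algorithm.** A *prefix* $e=(r,k)$ consists of a request $r=(j,p)$ and an index $k<|p|$. Give it weight $\omega_e=\lambda_rw_{p_{k+1}p_k}$. Let $N_e(X)$ be the number of distinct chunks of $j$ stored at $p_1,\dots,p_k$. For any partition of the requests into groups,
$$G(X)=\sum_gU\Big(\sum_{e\in E_g}\omega_eN_e(X)\Big),$$
where $E_g$ is the set of prefixes of the requests in group $g$. Singleton groups give (2).

For $Y\in\mathcal D_2$, let $Z(Y)$ have independent Bernoulli$(1-e^{-y_{vi}})$ entries, and put $\Phi(Y)=\mathbb E\,G(Z(Y))$.

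In each group of positive total weight, apply Lemma 1 to the pairs (prefix $e$, chunk of its content), with probabilities proportional to $\omega_e$. This writes $G$ as a nonnegative combination of indicators of the form "$X$ has a 1 in $S$", for sets $S\subseteq V\times\mathcal C$. Thus $G$ is monotone and submodular. Under $Z(Y)$, each indicator has mean $1-\exp(-\sum_{(v,i)\in S}y_{vi})$, so $\Phi$ is concave, as in [13].

The derivative $\partial\Phi/\partial y_{vi}$ is the expected increase in $G(Z(Y))$ when entry $(v,i)$ is set to 1. By submodularity, a sample of this increase lies in $[0,\gamma]$, where $\gamma\le G(X^*)$ is the largest value of $G$ on a single entry.

Projected stochastic gradient ascent has expected error $O(R\Gamma/\sqrt N)$ after $N$ steps, for a domain of diameter $R$ and unbiased gradients of norm at most $\Gamma$ [17, Theorem 6.1]. With $n=|V||\mathcal C|$, we have $R\le\sqrt n$ and $\Gamma\le\gamma\sqrt n$. So $O(n^2/\eta^2)$ steps give $Y$ with
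$$\mathbb E\,\Phi(Y)\ge\max_{\mathcal D_2}\Phi-\eta G(X^*).$$

Randomized pipage rounding [18] turns $Y$ into $X\in\mathcal D_1$ whose expected value is at least the multilinear extension of $G$ at $Y$. This is at least $\Phi(Y)$, since $y\ge1-e^{-y}$.

It remains to show $\max\Phi\ge\sigma_\alpha(T)G(X^*)$. Obtain $\bar Y\in\mathcal D_2$ from $X^*$ by averaging, at each node, over the chunks of each content. Put $n_e=N_e(X^*)$ and $B_e=N_e(Z(\bar Y))$.

Suppose that the content of $e$ has $T'\ge T$ chunks, and that $X^*$ stores $m_e\ge n_e$ copies of its chunks on the prefix. Then $B_e\sim\mathrm{Bin}(T',1-e^{-m_e/T'})$. For $n_e\ge1$, Lemma 5 gives
$$\mathbb E(B_e/n_e)^\beta\ge b_{T'}(n_e)\ge\sigma_\alpha(T).$$
For a group with $s_g=\sum_{e\in E_g}\omega_en_e>0$, Jensen's inequality now yields
$$\mathbb E\Big(\sum_{e\in E_g}\omega_eB_e\Big)^\beta\ge s_g^\beta\sum_{e\in E_g:\,n_e\ge1}\frac{\omega_en_e}{s_g}\,\mathbb E\Big(\frac{B_e}{n_e}\Big)^\beta\ge\sigma_\alpha(T)\,s_g^\beta .$$
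Summing over the groups proves part 1.

**Hardness.** Choose $c\in\{1,T\}$ with $b_T(c)=\sigma_\alpha(T)$. Take an instance of Lemma 2 with error $\eta'=\eta/(2T^\beta)$. On the same network, make $T/c$ disjoint copies of its catalog and requests. Turn every item into a content of $T$ chunks, and set all capacities to $T$. Let $\mathcal R'$ be the resulting set of requests.

In the Yes case, each node stores the first $c$ chunks of its assigned content in every copy. Then $\beta G=c^\beta|\mathcal R'|$.

In the No case, fix a placement $X$. Choose a uniform copy and an independent probe set $A$ of $[T]$. Define a matrix $X^A$ on the original instance: a node stores an item if, in the chosen copy, it holds a chunk of that item with index in $A$. By Lemma 1,
$$\frac{\beta G(X)}{T^\beta|\mathcal R'|}=\mathbb E\Big[\frac1{|\mathcal R|}\sum_{r\in\mathcal R}F_r(X^A)\Big].$$

Given its size, $A$ is a uniform subset of $[T]$. A node holds at most $c$ chunks of the chosen copy on average. Hence $\mathbb E[\ell(X^A)\mid|A|]\le c|A|/T$. By Lemma 2 and Jensen's inequality, the right side is at most $1-\mathbb E\,e^{-c|A|/T}+\eta'$.

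The quantity $1-\mathbb E\,e^{-c|A|/T}$ is the probability that $A$ meets a random set containing each index independently with probability $1-e^{-c/T}$. By Lemma 1, it equals $(c/T)^\beta b_T(c)$. Therefore
$$\beta G(X)\le\big(\sigma_\alpha(T)+\eta/2\big)\,c^\beta|\mathcal R'|,$$
which proves part 2. ∎
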